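# Quantum Attention Approximation without Statistical Dimension: The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

For $Q,K,V\in\mathbb R^{n\times d}$, attention is the product $D^{-1}AV$, where $A=\exp(QK^\top)$ entrywise and $D=\mathrm{diag}(A\mathbf 1_n)$. Song, Xue, Zhang and Zhang gave a quantum data structure for its rows that is built with $\widetilde O(\epsilon^{-1}\sqrt n\,s_\lambda)$ row queries. Here $s_\lambda$ is the statistical dimension of an auxiliary kernel on $Q\cup K$. It is not determined by $A$, and it can be of order $n$ even when attention is uniform.

We determine the cost of preprocessing in terms of the softmax matrix alone. If $\|D^{-1}A\|_F\le\rho$, then
$$\widetilde\Theta\big(\min\{n,\ (n\rho/\epsilon)^{2/3}\}\big)$$
row queries are necessary and sufficient to approximate every row and every normalization factor to accuracy $\epsilon$. Below this threshold, answering a row still takes $\Omega(\sqrt n)$ queries. For Frobenius error we give sublinear *time*: with $\rho,\epsilon$ constant, preprocessing takes $\widetilde O(dn/T)$ time and a row takes $\widetilde O(dT)$ time. In that setting the optimal number of preprocessing queries is $\widetilde\Theta(\min\{n^{2/3},n/T\})$. The main tool is a worst-case algorithm that lists the $k$ pairs of an arbitrary relation between two length-$n$ lists with $\widetilde O(k^{1/3}n^{2/3})$ queries.

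## 1 Introduction

An attention head maps queries, keys and values $Q,K,V\in\mathbb R^{n\times d}$ to
$$\mathrm{Att}(Q,K,V)=PV,\qquad P=D^{-1}A,\qquad A=\exp(QK^\top),\qquad D=\mathrm{diag}(A\mathbf 1_n).$$
The exponential is entrywise, and the usual factor $1/\sqrt d$ is absorbed into $Q$. In the *row query model* of [SXZZ26], one preprocesses the input and then returns rows of $PV$ on demand. That paper showed that quantum preprocessing can be sublinear in $n$. It views $A$ as a block of the positive semidefinite matrix
$$E=\begin{bmatrix}\exp(QQ^\top)&A\\ A^\top&\exp(KK^\top)\end{bmatrix}$$
and uses $\widetilde O(\epsilon^{-1}\sqrt n\,s_\lambda)$ row queries, where $s_\lambda=\mathrm{tr}[E(E+\lambda I)^{-1}]$.

The diagonal blocks of $E$ play no role in attention, yet they can dominate $s_\lambda$. Replacing $(Q,K)$ by $(tQ,K/t)$ leaves $A$ unchanged. If the queries are distinct unit vectors, then $\exp(t^2QQ^\top)=e^{t^2}(I+o(1))$ as $t\to\infty$, so $s_\lambda\ge n-o(1)$ by interlacing.

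The experiments in [SXZZ26] also do not measure $s_\lambda$. They measure $\|D^{-1}\|\|A\|$ and $\|A\|_F/\|A\|$, and find both to be small. The product of these two numbers bounds $\|P\|_F$. This suggests a question.

> *Is a bound on $\|P\|_F$ enough for sublinear quantum preprocessing? If so, is the exponent still $1/2$?*

We show that it is enough, and that the exponent is $2/3$. We also find the optimal dependence on $\|P\|_F$ and $\epsilon$. Every softmax matrix satisfies $1\le\|P\|_F\le\sqrt n$. At constant accuracy, our bound is sublinear whenever $\|P\|_F$ is a polylogarithmic factor below its maximum.

**Quantum Computation Model.** A row query XORs the encoding of one row of $Q$, $K$ or $V$ into a register, and it may be made in superposition. Preprocessing outputs a classical string. To answer row $i$, an algorithm receives this string, $i$ and $q_i$, and it may make further row queries. It does not change the string. Query bounds do not restrict the other operations. Time bounds are in the QRAM model of [SXZZ26] with unit-cost arithmetic, where a row query costs $O(d)$.

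## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix or the norm of a state. The rows of $Q,K,V,A,P,PV$ are $q_i,k_i,v_i,a_i,p_i,o_i$, and $D_i=D_{ii}$. Put $\nu=\max_j\|v_j\|_2$ and $\sigma_i^2=n\|p_i\|_2^2\in[1,n]$. Algorithms are given a number $\rho\ge\|P\|_F$, so $\sum_i\sigma_i^2\le n\rho^2$. Throughout,
$$R:=\min\{n,(n\rho/\epsilon)^{2/3}\}.$$
The notation $\widetilde O$ hides powers of $\log(nd/\epsilon)$. "With high probability" means probability $1-n^{-C}$ for any desired constant $C$.

**Error Guarantees.** We consider three guarantees for row $i$:
$$|\widetilde D_i-D_i|\le\epsilon D_i,\tag{N}$$
$$\|\widetilde r_i-o_i\|_\infty\le\epsilon\nu,\tag{E}$$
$$\|\widetilde r_i-o_i\|_2\le\epsilon\|p_i\|_2\|V\|_F.\tag{F}$$
If (F) holds for all rows, the Frobenius error is at most $\epsilon\|P\|_F\|V\|_F\le\epsilon\|D^{-1}\|\|A\|_F\|V\|_F$. This implies the error bound in the main theorem of [SXZZ26].

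**Quantum Primitives.** The algorithms in Lemmas 2.1 and 2.3–2.5 succeed with high probability.

**Lemma 2.1** ([BBHT98, DH96]). *Given a bound $k\ge1$ on the number of marked items among $N$, one can list them with $\widetilde O(\sqrt{kN})$ tests. One can find the largest of $N$ numbers with $\widetilde O(\sqrt N)$ evaluations and other operations.*

**Lemma 2.2** (Fixed-point amplification, [YLC14]). *Let $|s\rangle$ be a state and $\Pi$ a projector. For $p,\delta\in(0,1]$ there is a product of $O(p^{-1/2}\log(2/\delta))$ rotations $e^{\mathrm i\theta|s\rangle\langle s|}$ and $e^{\mathrm i\theta\Pi}$, with angles depending only on $p,\delta$, that maps $|s\rangle$ to a state $|s'\rangle$ with $\|\Pi|s'\rangle\|^2\ge1-\delta$ whenever $\|\Pi|s\rangle\|^2\ge p$.*

These rotations preserve the span of $|s\rangle$ and $\Pi|s\rangle$. So $\Pi|s'\rangle$ is always a multiple of $\Pi|s\rangle$.

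**Lemma 2.3** (Theorem 3.4 of [CHJ22]). *Given quantum access to vectors $\xi_1,\dots,\xi_n$ of dimension $\mathrm{poly}(nd)$ and $t\ge1$, one can estimate $\mathbb E_j\xi_j$ to $\ell_\infty$ error $(\mathbb E_j\|\xi_j\|_2^2)^{1/2}/t$ with $\widetilde O(t)$ evaluations. For scalars, $\widetilde O(t)$ other operations suffice [Ham21].*

**Lemma 2.4** (Variable-time search, Lemmas 1 and 4 of [AKV23]). *Suppose item $i\in[n]$ can be tested with bounded error in an unknown time $t_i\ge1$, and a bound $\mathcal T\ge\sum_it_i^2$ is given. If $g\ge1$ items are marked, one can be found in time $\widetilde O(\sqrt{\mathcal T/g})$. If none is marked, this is reported in time $\widetilde O(\sqrt{\mathcal T})$.*

Summing over $g$ shows that at most $J\ge1$ marked items can be listed in time $\widetilde O(\sqrt{\mathcal TJ})$.

**Lemma 2.5** (Theorem 8.8 and the proof of Lemma 8.6 of [SXZZ26]). *With $\widetilde O(\sqrt n/\epsilon)$ row queries and $\widetilde O(d\sqrt n/\epsilon)$ time, one can compute $Z\in[\|V\|_F^2,2\|V\|_F^2]$ and a sample of keys and values with the following property. For every $i$, the sample and $q_i$ determine, in time $\widetilde O(d/\epsilon^2)$, a vector $y_i$ with $\|y_i-D_io_i\|_2\le\epsilon\|a_i\|_2\|V\|_F$.*

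## 3 Technical Overview

A uniform sample of keys handles every row whose attention is spread out. A bound on $\|P\|_F$ limits the number of remaining rows, which we call peaked. The difficulty is to find them. Neither a peaked query nor the keys it favors need look unusual on their own, so we must search over pairs.

### 3.1 List Query–Key Pairs via a Reusable Superposition

We prepare a superposition over $r$ random queries and $r$ random keys. This costs $2r$ row queries, but testing that the state is intact costs only $\widetilde O(\sqrt r)$. We amplify the event that some registers hold related pairs *and all other registers are intact*. Measuring the pairs then leaves a state that is cheap to refill.

If the registers contain $\mu\ge1$ related pairs on average, a second-moment bound lets us take about $\sqrt\mu$ pairs at once. We thereby list $k$ pairs between $n$ queries and $m=O(n)$ keys with $\widetilde O((knm)^{1/3}+\sqrt{kn})$ row queries.

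### 3.2 Approximate the Normalization Factors via Priority Sampling

Whether $P_{ij}$ is large depends on the unknown $D_i$. To avoid this dependence, we draw random keys $j_1,j_2,\dots$ and give position $s$ the priority $nA_{ij_s}/s$ in row $i$. The largest priority estimates $D_i$ within a constant factor.

We maintain a set of keys containing the current winner of every row, including rows that we never read. When the number of positions doubles from $m$ to $2m$, only $k=\widetilde O(n\rho^2/m)$ pairs beat a current winner. The product $knm$ does not depend on $m$, and its cube root is $\widetilde O((n\rho)^{2/3})$. A second pass of the same kind finds the peaked rows.

### 3.3 Lower Bounds via a Planted Match

We give queries and keys random labels, and let equal labels produce a large entry of $A$. We then plant one more match. A progress measure that counts recorded collisions shows that $o(R)$ queries barely notice the change. The algorithm answering the affected row must therefore search for the matching key from scratch.

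### 3.4 Main Result

**Algorithm 1: Quantum data structure for all rows.**

*Preprocess$(Q,K,V,\rho,\epsilon)$*

1. Build a rule mapping $q_i$ to a constant-factor estimate $\widehat D_i$ of $D_i$ (Theorem 7.2).
2. Read a set $I$ of queries that contains every peaked row (Lemma 7.3).
3. Estimate all rows in $I$ with one call to Lemma 2.3, and store the results.
4. Store $\widetilde O(R)$ uniformly random key–value pairs.

*Query$(i,q_i)$*

5. If $i\in I$, return the stored result. Otherwise return a truncated weighted average over the pairs from step 4.

**Theorem 3.1** (Informal version of Theorems 8.1 and 10.3). *With $\widetilde O(R)$ preprocessing queries, each of (N), (E) and (F) can be met for all rows at once, with no further queries. Conversely, let $\rho\ge3$ and $\epsilon\le1/10$. Any data structure meeting (N) or (E) needs $\Omega(R)$ preprocessing queries or $\Omega(\sqrt n)$ queries per row, already for $d=O(\log n)$.*

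Without preprocessing, Lemma 2.3 meets (N) and (E) for one row with $\widetilde O(\sqrt n/\epsilon)$ queries. So for constant $\epsilon$, and up to logarithmic factors, preprocessing gives no worst-case benefit below $R$ and removes all further queries above $R$.

**Theorem 3.2** (Informal version of Theorems 9.1 and 10.4). *For $1\le T\le\sqrt n$, guarantee (F) can be met with preprocessing time $\widetilde O(\epsilon^{-2}dn\rho^2/T)$ and row time $\widetilde O(d(T/\epsilon+\epsilon^{-2}))$. For a large constant $\rho$ and small constant $\epsilon$, any data structure with Frobenius error $\epsilon\|P\|_F\|V\|_F$ and $T\le\sqrt n/20$ queries per row needs $\Omega(\min\{n^{2/3},n/T\})$ preprocessing queries.*

The upper bounds of the two theorems together match this last lower bound. Classical algorithms need $\Omega(n)$ queries in both settings (Remark 10.5).

| Result | Error | Preprocessing | Per row |
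|---|---|---|---|
| [SXZZ26], under row-sum and rank conditions | Frobenius | $\sqrt n\,s_\lambda$ queries, $\sqrt n\,s_\lambda^3$ time | $s_\lambda^2$ time |
| Theorem 8.1 | (N), (E), (F) | $(n\rho)^{2/3}$ queries | no queries |
| Theorem 9.1 | (F) | $n\rho^2/T$ time | $T$ time |

*Table 1: Costs for constant $\epsilon$ and polylogarithmic $d$, without logarithmic factors.*

To compare the parameters, note that the $t$-th singular value of $A$ is at most the $t$-th eigenvalue of $E$. For $\lambda\le\|A\|$ and $x\ge0$ we have $\min\{1,x/\|A\|\}^2\le2x/(x+\lambda)$. Hence
$$\|P\|_F^2\le2s_\lambda\,(\|D^{-1}\|\|A\|)^2 .$$
For constant $\epsilon$ and $\|D^{-1}\|\|A\|$, we may therefore take $R=O(n^{2/3}s_\lambda^{1/3})$. This improves on $\sqrt n\,s_\lambda$ once $s_\lambda\gg n^{1/4}$.

For very small $s_\lambda$, the bound of [SXZZ26] is better than ours. That gain does not follow from low numerical rank of $A$: our $\Omega(n^{2/3})$ bound for (N) holds when $A$ is within $n^{-2}$ of a matrix of rank six.

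## 4 Related Work

**Attention Approximation.** The closest work is [SXZZ26], whose model and value sampler we use. Other quantum algorithms produce the whole output, at a cost of about $n^{3/2}$ [GSYZ23, Li26]. Classically, KDEformer [ZHDK23] and HyperAttention [HJK+24] have guarantees that depend on norms of the softmax matrix, but they read the entire input. Recent work also gives attention coresets under norm bounds [LAK26] and estimates attention through a vector search oracle [ZSPA26].

**Quantum Collision Finding.** The exponent $2/3$ is familiar from element distinctness and claw finding [Amb07, AS04, Tan09]. Reusing a quantum state after extracting a collision is an idea of Bonnetain, Chailloux, Schrottenloher and Shen [BCSS23]. Extracting a standard deviation's worth of collisions at once is due to Bonnetain, Loyer, Schrottenloher and Shen [BLSS25]. Those papers treat equality of the values of a random function, and the second uses a heuristic for the collision count. Theorem 6.3 obtains the corresponding query bound for arbitrary relations and worst-case inputs.

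**Sampling and Lower Bound Techniques.** Our estimator is a variant of priority and precision sampling [DLT07, AKO11]. Refining an implicitly stored sample level by level follows [AdW22]. The lower bounds use hybrid and adversary arguments [BBBV97, Amb02] and a form of the recording method [Zha19, LZ19].

## 5 Conclusion

A bound on the Frobenius norm of the softmax matrix suffices for sublinear quantum preprocessing, and the optimal query count is $\widetilde\Theta(R)$. Three limitations remain. (1) Theorem 8.1 bounds queries only, and it holds $\widetilde O(R)$ rows in superposition. We prove sublinear time only for (F). (2) Our Frobenius trade-off is shown to be tight only for constant $\rho$ and $\epsilon$. (3) The algorithms take $\rho$ as input.

**Roadmap.** Section 6 gives the listing algorithm. Section 7 applies it to normalization factors and peaked rows, and Section 8 completes the query upper bound. Section 9 gives the time bound. Section 10 proves the lower bounds.

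## 6 Quantum Algorithm for Listing Pairs

We have query access to items $x_1,\dots,x_N$ and $y_1,\dots,y_M$, where $N,M\le\mathrm{poly}(n)$. A known function of $(i,x_i,j,y_j)$ decides whether $i\sim j$ in a bipartite graph $G$. A vertex is *read* once its item is known classically.

For an integer $r\ge1$, call $G$ *$r$-light* if its left degrees are at most $M/r$ and its right degrees are at most $N/r$. If such a graph has $e$ edges, then $e\le NM/r$, so
$$\mu:=er^2/(NM)\le r.$$

Let $z=(i_1,\dots,i_r;j_1,\dots,j_r)$ be uniform in $[N]^r\times[M]^r$. A *$t$-pattern* is a sequence $(a_1,b_1),\dots,(a_t,b_t)$ in $[r]^2$ with distinct $a_u$ and distinct $b_u$. It *occurs* in $z$ if $i_{a_u}\sim j_{b_w}$ holds exactly when $u=w$. Its vertices then form an induced matching of size $t$. Let $X(z)$ be the number of $t$-patterns that occur.

**Lemma 6.1.** *Let $G$ be $r$-light with $e\ge1$ edges, and let $t=1$ or $2\le t\le\sqrt\mu/2$. Then*
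$$\frac{(\mathbb E\sqrt X)^2}{\mathbb EX}\ge\frac18\min\{1,\mu\}.$$

*Proof.* Fix an edge $(i,j)$. At most $2NM/r^2$ edges $(i',j')$ satisfy $i'\sim j$ or $i\sim j'$. Choosing the positions and the edges of a pattern one at a time gives
$$\mathbb EX\ge\prod_{\ell=0}^{t-1}(r-\ell)^2\,\frac{e-2\ell NM/r^2}{NM}
=\mu^t\prod_{\ell=0}^{t-1}\Big(1-\frac\ell r\Big)^2\Big(1-\frac{2\ell}\mu\Big).$$
Since $\mu\le r$, the last product is at least $1-2t(t-1)/\mu\ge1/2$.

Now fix a pattern, and fix values at its $2t$ positions that make it occur. Let $w(a,b)$ be the conditional probability that $i_a\sim j_b$. We bound $\sum_{a,b}w(a,b)$ in three parts.

- Pairs with no fixed position contribute at most $\mu$.
- Pairs with one fixed position contribute at most $2t$, by the degree bounds.
- Pairs with two fixed positions contribute $t$, because the matching is induced.

The pairs of any pattern use disjoint positions, so they are conditionally independent. The conditional mean of $X$ is thus at most $(\mu+3t)^t$. Hence $\mathbb EX^2\le(\mu+3t)^t\,\mathbb EX$.

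Hölder's inequality gives $(\mathbb EX)^3\le(\mathbb E\sqrt X)^2\,\mathbb EX^2$. Therefore
$$\frac{(\mathbb E\sqrt X)^2}{\mathbb EX}\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac12\Big(1+\frac{3t}\mu\Big)^{-t}.$$
For $t=1$ this is $\mu/(2\mu+6)\ge\min\{1,\mu\}/8$. Otherwise it is at least $e^{-3/4}/2>1/8$. ∎

Define
$$|\alpha\rangle=\frac1{\sqrt N}\sum_i|i,x_i\rangle,\qquad|\beta\rangle=\frac1{\sqrt M}\sum_j|j,y_j\rangle,\qquad|\Psi\rangle=|\alpha\rangle^{\otimes r}|\beta\rangle^{\otimes r}.$$
A register is *intact* if it is in its original state $|\alpha\rangle$ or $|\beta\rangle$.

**Lemma 6.2.** *Let $G$ be $r$-light and $1\le\kappa\le NM/r$. Put $\mu_0=\kappa r^2/(NM)$ and $t=\max\{1,\lfloor\sqrt{\mu_0}/2\rfloor\}$. Given $|\Psi\rangle$, a procedure with $\widetilde O(t\sqrt{r/\mu_0})$ queries either reports failure, or reads the endpoints of $t$ disjoint edges and returns $|\Psi\rangle$. If $G$ has at least $\kappa$ edges, it succeeds with high probability. The procedure can be implemented to any inverse-polynomial error.*

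*Proof.* Write $|z\rangle$ for the tuple $z$ together with its items, and add a pattern register in state $|\bot\rangle$. Let $U$ be a unitary, controlled on $|z\rangle$, that maps $|\bot\rangle$ to the uniform superposition of the occurring $t$-patterns. If there are none, it does nothing. This needs no queries. Put $|s\rangle=U|\Psi\rangle|\bot\rangle$.

Let $\Pi$ project onto the states in which the pattern register holds a pattern and all $2r-2t$ registers outside that pattern are intact.

*Success probability.* Suppose $G$ has at least $\kappa$ edges, and consider the unit vector
$$|\Phi\rangle=\frac1{\sqrt{\mathbb EX}}\sum_z\sqrt{\Pr[z]}\sum_{\pi\text{ occurs in }z}|z\rangle|\pi\rangle .$$
Whether $\pi$ occurs depends only on the registers in $\pi$, so $\Pi|\Phi\rangle=|\Phi\rangle$. By Lemma 6.1,
$$\|\Pi|s\rangle\|^2\ge|\langle\Phi|s\rangle|^2=\frac{(\mathbb E\sqrt X)^2}{\mathbb EX}\ge p:=\frac18\min\{1,\mu_0\}.$$

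*The procedure.* Apply Lemma 2.2 with this $p$ and measure $\Pi$. If the measurement rejects, report failure. Otherwise the state is proportional to $\Pi|s\rangle$, whatever the number of edges. Measure the pattern and its $2t$ registers. Since $\Pi$ acts trivially on these registers, they hold an induced matching. All other registers are intact, so $2t$ queries restore $|\Psi\rangle$.

*Cost.* The $2r$ projectors "register $a$ is intact" commute. Each joint eigenspace is therefore labelled by a string of $2r$ bits. A coherent query to bit $a$ costs two input queries: swap register $a$ into a workspace, undo its preparation, test for zero, redo the preparation, and swap back.

Grover search decides whether all designated registers are intact, with error $\delta$, using $O(\sqrt r\log(1/\delta))$ such queries. On a joint eigenspace it acts only on its ancillas. By computing the answer, using it and uncomputing it, we implement the measurement of $\Pi$ and rotations about $\Pi$ and $|\Psi\rangle|\bot\rangle$ to error $O(\sqrt\delta)$. Conjugating by $U$ gives rotations about $|s\rangle$.

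The total cost is $\widetilde O(\sqrt{r/p})+2t$. This is $\widetilde O(t\sqrt{r/\mu_0})$, because $t\ge\max\{1,\sqrt{\mu_0}/4\}$ and $\mu_0\le r$. ∎

**Theorem 6.3.** *For every $k\ge1$ there is an algorithm that always makes at most*
$$\widetilde O\big((kNM)^{1/3}+\sqrt{k(N+M)}\big)$$
*queries. If $G$ has at most $k$ edges, then with high probability it reads every non-isolated vertex, and so lists all edges.*

*Proof.* Let $r=\lceil(kNM)^{1/3}\rceil$. A set of read vertices has at most $k$ neighbors on each side. By Lemma 2.1, these can be read with $\widetilde O(\sqrt{k(N+M)})$ queries. Call this *closing* the set.

First read $O(r\log n)$ random vertices on each side and close them. With high probability this reads every left vertex of degree above $M/r$ and every right vertex of degree above $N/r$. From now on, let $G'$ consist of the edges with no read endpoint. This graph is $r$-light, and its adjacency rule is known.

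Run one phase for each power of two $\kappa\in[1,\min\{k,NM/r\}]$, in decreasing order. A phase prepares $|\Psi\rangle$ and applies Lemma 6.2 repeatedly to the current $G'$. It stops at the first failure or after $\lceil2\kappa/t\rceil$ calls.

Each success removes at least $t$ edges. So a phase that starts with fewer than $2\kappa$ edges ends in a failure, and with high probability fewer than $\kappa$ edges then remain. By induction, $G'$ is empty after the last phase. If there are no phases, then $NM/r<1$ and $G'$ was already empty. Every edge of $G$ now has a read endpoint, and one more closing finishes the task.

Since $t\sqrt{r/\mu_0}\le\sqrt r+\sqrt{r/\mu_0}$, a phase costs
$$\widetilde O\big(r+\kappa\sqrt{r/\mu_0}\big)=\widetilde O\big(r+\sqrt{\kappa NM/r}\big)=\widetilde O(r).$$
There are $O(\log n)$ phases. Every subroutine has a fixed budget, so the query bound holds on all inputs. ∎

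**Corollary 6.4.** *If $N=n$, $M=m\in[R,8n]$ and $1\le k\le\widetilde O(R^3/(nm))$, then the algorithm of Theorem 6.3 makes $\widetilde O(R)$ queries.*

*Proof.* We have $knm=\widetilde O(R^3)$ and $k(n+m)=\widetilde O(R^3/m)=\widetilde O(R^2)$. ∎

## 7 Estimating All Normalization Factors

We begin with the sampling estimate for a single row.

**Lemma 7.1.** *Let $w\in\mathbb R_{\ge0}^n$ have sum $h>0$, and put $\sigma^2=n\|w\|_2^2/h^2\in[1,n]$. Let $j_1,j_2,\dots$ be pairwise independent and uniform in $[n]$, and let*
$$Y(m)=\max_{s\le m}\frac{nw_{j_s}}s .$$

*(a) We have $\Pr[Y(m)>8h]\le1/8$. If $m\ge8\sigma^2$, then $\Pr[Y(m)<h/8]\le1/5$.*

*(b) If the indices are fully independent and $m\le8n$, then the expected number of $s\in(m,2m]$ with $nw_{j_s}/s>Y(m)$ is $O(\sigma^2\log^2n/m)$.*

*Proof.* The variables $X_s=nw_{j_s}/h$ have mean $1$ and second moment $\sigma^2$. The first claim follows from $\sum_s\Pr[X_s\ge8s]\le\mathbb EX_1/8$.

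For $c>0$, let $N_c$ count the $s\le m$ with $cX_s\ge s$. Then $Y(m)<h/c$ exactly when $N_c=0$. Since $\min\{m,x\}\ge x-x^2/(4m)$,
$$\mathbb EN_c=\mathbb E\min\{m,\lfloor cX_1\rfloor\}\ge c-1-\frac{c^2\sigma^2}{4m}.\tag{1}$$
For $c=8$ and $m\ge8\sigma^2$, this is at least $5$. Pairwise independence gives $\mathrm{Var}\,N_c\le\mathbb EN_c$, so Chebyshev's inequality completes (a).

For (b), take $c=3\ln n+2$. A counted position $s$ has $X_s>\max_{s'\le m}X_{s'}$. By symmetry, this has probability at most $1/(m+1)$. The expected count is thus at most $1$, which suffices if $m<c\sigma^2$.

If $m\ge c\sigma^2$, then independence and (1) give $\Pr[N_c=0]\le e^{-\mathbb EN_c}\le n^{-2}$. When $N_c>0$, a counted position has $X_s>m/c$. By Markov's inequality for $X_s^2$, the expected count is at most $m/n^2+c^2\sigma^2/m$. Finally, $m/n^2\le64\sigma^2/m$. ∎

For the rest of this section assume $R<n$, so that $R^3=n^2\rho^2/\epsilon^2$. Let $m_0$ and $m_1$ be the least powers of two that are at least $R$ and $8n$, respectively.

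**Theorem 7.2.** *With $\widetilde O(R)$ row queries, one can build a classical rule $q_i\mapsto\widehat D_i$ such that, with high probability, $D_i/8\le\widehat D_i\le8D_i$ for all $i$.*

*Proof.* Draw independent uniform indices $j_1,\dots,j_{m_1}$, and let $Y_i(m)=\max_{s\le m}nA_{ij_s}/s$. For $m=m_0,2m_0,\dots,m_1$, we maintain a set $\mathcal C\subseteq[m]$ of positions whose keys are read, such that
$$Y_i(m)=\max_{s\in\mathcal C}nA_{ij_s}/s\quad\text{for all }i.\tag{2}$$
Initially $\mathcal C=[m_0]$.

To double $m$, define a graph $G_m$ between rows $i\in[n]$ and positions $s\in(m,2m]$. Join them when $nA_{ij_s}/s>Y_i(m)$. By (2), adjacency is a known function of $q_i$, $s$ and $k_{j_s}$. List the edges and add their positions to $\mathcal C$. This establishes (2) for $2m$.

By Lemma 7.1(b), $G_m$ has $O(n\rho^2\log^2n/m)$ edges in expectation, and $n\rho^2\le R^3/n$. Use the budget $k=CR^3\log^3n/(nm)$ for a large constant $C$. By Markov's inequality, all $O(\log n)$ graphs are within budget with probability $0.99$. Corollary 6.4 bounds the total cost by $\widetilde O(R)$.

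Fix $i$. By Lemma 7.1(a), the final maximum over $\mathcal C$ lies in $[D_i/8,8D_i]$ with probability at least $1-1/8-1/5-0.02>0.65$. Let $\widehat D_i$ be the median over $O(\log n)$ independent runs. A Chernoff bound and a union bound over the rows finish the proof. ∎

Assume that this rule is correct, and set $W_{ij}=A_{ij}/(8\widehat D_i)$. Then $W_{ij}$ is a known function of $q_i$ and $k_j$, and $P_{ij}/64\le W_{ij}\le P_{ij}$. Define
$$\theta=\frac{\epsilon R}n,\qquad g_{ij}=\min\Big\{W_{ij},\frac{W_{ij}^2}\theta\Big\},\qquad h_i=\sum_jg_{ij}.$$
Row $i$ is *peaked* if $h_i>\epsilon$.

**Lemma 7.3.** *With $\widetilde O(R)$ row queries, one can read a set $I$ of queries that contains every peaked row with high probability.*

*Proof.* Draw fresh independent indices $j_1,\dots,j_{m_1}$. Join row $i$ to position $s$ when $ng_{ij_s}/s\ge\epsilon/8$. By Lemma 7.1(a), a peaked row has an edge with probability at least $4/5$.

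Split the positions into the batch $[m_0]$ and the batches $(m,2m]$ for $m=m_0,2m_0,\dots,m_1/2$. The expected number of edges in the first batch is at most
$$\sum_i\mathbb E_j\frac{8ng_{ij}}\epsilon=\frac8\epsilon\sum_ih_i\le\frac{8\rho^2}{\epsilon\theta}=\frac{8R^2}n\le\frac{16R^3}{nm_0}.$$
For the batch $(m,2m]$, Markov's inequality for $g_{ij}^2\le P_{ij}^2$ gives the bound
$$m\sum_i\frac{64\sigma_i^2}{\epsilon^2m^2}\le\frac{64R^3}{nm}.$$
Apply Corollary 6.4 to each batch, using the budget $CR^3\log n/(nm)$ for a batch of size $m$. With probability $0.98$, all edges are listed. Each peaked row is thus read with probability at least $3/4$. Repeat $O(\log n)$ times and take the union. ∎

## 8 Put Things Together

**Theorem 8.1** (Formal version of the upper bound in Theorem 3.1). *Let $\epsilon\in(0,1)$ and $\|P\|_F\le\rho$. There is a quantum preprocessing algorithm with $\widetilde O(R)$ row queries whose output, together with $(i,q_i)$, determines $\widetilde D_i$, $\widetilde r_i$ and $\widetilde r_i'$. With high probability, these satisfy (N), (E) and (F), respectively, for all $i$.*

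*Proof.* It suffices to obtain error $O(\epsilon)$ for $\epsilon\le1/256$ and then rescale. If $R=n$, read the whole input. Otherwise compute $\nu$ by maximum finding, and apply Theorem 7.2 and Lemma 7.3.

Let $u_j=(1,v_j/\nu)\in\mathbb R^{d+1}$, with the convention $0/0=0$. We will estimate
$$z_i=\sum_jW_{ij}u_j=\omega_i\cdot(1,o_i/\nu),\qquad\omega_i=\frac{D_i}{8\widehat D_i}\in[1/64,1].$$

*Rows in $I$.* These queries are known. So the concatenated vector $\xi_j=(nW_{ij}u_j)_{i\in I}$ can be evaluated with $O(1)$ row queries. Its mean is $(z_i)_{i\in I}$, and $\mathbb E_j\|\xi_j\|_2^2\le2n\rho^2$. Lemma 2.3 estimates every coordinate to error $\epsilon$ with $\widetilde O(\sqrt n\rho/\epsilon)$ queries. This is within budget, since $\sqrt n\rho/\epsilon=R\sqrt{R/n}\le R$.

*Rows outside $I$.* These rows have $h_i\le\epsilon$, so
$$\sum_{j:W_{ij}>\theta}W_{ij}\le\epsilon,\qquad\sum_{j:W_{ij}\le\theta}W_{ij}^2\le\epsilon\theta .$$
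Read $O(R\log(nd))$ independent uniform key–value pairs. Estimate $z_i$ by the sample average of $nW_{ij}\mathbf 1[W_{ij}\le\theta]u_j$. In each coordinate the bias is at most $\epsilon$. Each term has magnitude at most $n\theta=\epsilon R$ and second moment at most $n\epsilon\theta=\epsilon^2R$. Bernstein's inequality and a union bound give total error at most $2\epsilon$ in every coordinate of every such row, with high probability.

*The answers.* Write the estimate of $z_i$ as $(\widetilde\omega_i,\widetilde x_i)$, and note that $\widetilde\omega_i\ge1/128$. Set
$$\widetilde D_i=8\widehat D_i\widetilde\omega_i,\qquad\widetilde r_i=\nu\widetilde x_i/\widetilde\omega_i .$$
Then $|\widetilde D_i/D_i-1|\le128\epsilon$ and $\|\widetilde r_i-o_i\|_\infty\le4\epsilon\nu/\widetilde\omega_i\le512\epsilon\nu$.

For (F), also run Lemma 2.5, which costs $\widetilde O(\sqrt n/\epsilon)\le\widetilde O(R)$ queries. Set $\widetilde r_i'=y_i/\widetilde D_i$. Since $\|o_i\|_2\le\|p_i\|_2\|V\|_F$,
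$$\|\widetilde r_i'-o_i\|_2\le\frac{\|y_i-D_io_i\|_2+|D_i-\widetilde D_i|\,\|o_i\|_2}{\widetilde D_i}=O(\epsilon)\|p_i\|_2\|V\|_F.\qquad∎$$

## 9 Sublinear Time for Frobenius Error

Under (F), a row with a small output tolerates a poor estimate of $D_i$. Unlike peakedness, a small output can be certified quickly, because a lower bound on $D_i$ is enough.

**Theorem 9.1** (Formal version of the upper bound in Theorem 3.2). *Let $\epsilon\in(0,1)$, $\|P\|_F\le\rho$ and $1\le T\le\sqrt n$. There is a quantum data structure with preprocessing time $\widetilde O(\epsilon^{-2}dn\rho^2/T)$ and row time $\widetilde O(d(T/\epsilon+\epsilon^{-2}))$ whose answers to all $n$ rows satisfy (F) with high probability.*

*Proof.* Run Lemma 2.5. If $Z=0$, every answer is zero. Otherwise $\|y_i\|_2\le2\|a_i\|_2\|V\|_F$, so
$$n\|y_i\|_2^2\le4\sigma_i^2D_i^2Z.\tag{3}$$

*Levels.* Draw $O(\log n)$ independent sequences $(j_s)_{s\le16n}$, each pairwise independent. For example, let $j_s$ be a random affine function modulo $n$ of the binary digits of $s$. Such a sequence is stored in $O(\log n)$ words.

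Let $\widehat D_i(m)$ be the median of $\max_{s\le m}nA_{ij_s}/s$ over these sequences. Maximum finding computes it in time $\widetilde O(d\sqrt m)$. By Lemma 7.1(a), with high probability the following holds for all $i$ and all powers of two $m\le16n$:
$$\widehat D_i(m)\le8D_i,\qquad\text{and}\qquad\widehat D_i(m)\ge D_i/8\ \text{ if }m\ge8\sigma_i^2.\tag{4}$$
Define the *level* $\ell_i$ as the least power of two $m\ge1$ with
$$n\|y_i\|_2^2\le32\,mZ\,\widehat D_i(m)^2 .$$
By (3) and (4), $\ell_i\le16\sigma_i^2$, so $\sum_i\ell_i\le16n\rho^2$. Once the samples are fixed, $\ell_i$ is a fixed number. Trying $m=1,2,4,\dots$ computes it in time $\widetilde O(d(\epsilon^{-2}+\sqrt{\ell_i}))$.

*Answering a row.* Apply Lemma 2.3 to $\xi_j=nA_{ij}$. In time $\widetilde O(d\sqrt{\ell_i}/\epsilon)$, it gives $D_i'$ with $|D_i'-D_i|\le\epsilon\sigma_iD_i/\sqrt{\ell_i}$. Set
$$\widetilde D_i=\max\{D_i',\widehat D_i(\ell_i)/8\},\qquad\widetilde r_i=y_i/\widetilde D_i .$$
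By (4), taking this maximum does not increase the error of the estimate of $D_i$. The definition of $\ell_i$ gives $\|\widetilde r_i\|_2\le64\sqrt{\ell_i/n}\,\|V\|_F$. The identity
$$\widetilde r_i-o_i=\frac{y_i-D_io_i}{D_i}+\frac{D_i-\widetilde D_i}{D_i}\,\widetilde r_i$$
then yields $\|\widetilde r_i-o_i\|_2\le65\epsilon\|p_i\|_2\|V\|_F$. Rescaling $\epsilon$ gives (F). Rows with $\ell_i\le T^2$ are answered this way within the stated time.

*Expensive rows.* At most $J=16n\rho^2/T^2$ rows have $\ell_i>T^2$. During preprocessing, list them by Lemma 2.4 with $\mathcal T=\widetilde O(d^2\epsilon^{-4}n\rho^2)$. This takes time $\widetilde O(\sqrt{\mathcal TJ})=\widetilde O(\epsilon^{-2}dn\rho^2/T)$.

Over these rows, $\sum\sqrt{\ell_i}\le\sum\ell_i/T\le16n\rho^2/T$. Their answers can therefore be computed and stored in a sorted table within the same time. The cost of Lemma 2.5 is also covered, since $T\le\sqrt n$. ∎

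## 10 Lower Bounds

Let $S$ be the number of preprocessing queries and $T$ the number of queries per row. We defer all measurements, so preprocessing ends in a pure state. The acceptance probabilities of two states differ by at most their Euclidean distance.

Our inputs are built from labels in $[L]$, where $L=2^\ell$. Fix a bijection $\phi:[L]\to\{\pm1\}^\ell$. For $0<w\le n$, put
$$\mathbf q_w(t)=(2\ln n\cdot\phi(t),\ \ln w-2\ell\ln n),\qquad\mathbf k(t)=(\phi(t),1).$$
Then $\exp\langle\mathbf q_w(t),\mathbf k(t')\rangle$ equals $w$ if $t=t'$. Otherwise it is at most $wn^{-4}\le n^{-3}$.

Suppose each input row depends on at most one coordinate of a label string $x\in[L]^N$. The state after $s$ queries is a vector-valued function $\psi_s(x)$. For such functions write $\|f\|^2=\mathbb E_x\|f(x)\|^2$, with $x$ uniform. Let $\Gamma_a$ average over $x_a$, and let $\Delta_a=I-\Gamma_a$. These are commuting orthogonal projections.

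After a Hadamard transform on the answer register, a query acts separately on each basis state of the query registers. It multiplies that component by a sign depending on one label. We use two standard facts.

**Lemma 10.1** ([BBC+01, BBBV97]).

*(a) The function $\psi_s$ is a sum of functions of at most $s$ labels each. Hence $\sum_a\|\Delta_a\psi_s\|^2\le s$.*

*(b) Fix a $T$-query algorithm, its starting state and an input. Consider $m$ other inputs that differ from this one on pairwise disjoint sets of rows. The average distance from their final states to the original final state is at most $2T/\sqrt m$.*

### 10.1 Approximating Every Row

**Lemma 10.2.** *Let $x$ be uniform in $[L]^{n+h}$. Choose $i$ uniformly among the first $n$ coordinates and $j$ uniformly among the last $h$. Obtain $x'$ from $x$ by replacing $x_j$ with $x_i$. If $S\le L/48$, then*
$$\mathbb E\|\psi_S(x')-\psi_S(x)\|\le\Big(\frac{7S^{3/2}\sqrt L}{nh}\Big)^{1/2}+2\sqrt{\frac Sh}.$$

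*Proof.* Let $C_{ab}$ be multiplication by $\mathbf 1[x_a=x_b]$. Define
$$H_{ab}=\Delta_a\Delta_bC_{ab}\Delta_a\Delta_b\succeq0,\qquad\Phi_s=\sum_{a<b}\langle\psi_s,H_{ab}\psi_s\rangle .$$
Then $\Phi_0=0$, and input-independent unitaries do not change this quantity.

*One query.* Consider the component $f$ of the state belonging to one basis state of the query registers. The query multiplies it by a sign function $\Lambda$ of some label $x_a$. The terms $H_{bc}$ with $a\notin\{b,c\}$ commute with $\Lambda$. The remaining terms sum to $\Delta_aF\Delta_a$, where
$$F=\sum_{b\ne a}\Delta_bC_{ab}\Delta_b .$$
The operator $F$ commutes with $\Lambda$, and $F-\Delta_aF\Delta_a=\Gamma_aF+\Delta_aF\Gamma_a$. So the contribution of $f$ to $\Phi_s$ changes by at most
$$2\|f\|\big(\|F\Gamma_af\|+\|F\Gamma_a\Lambda f\|\big).\tag{5}$$

On the slice $x_a=t$, the operator $F$ acts as $F_t=\sum_{b\ne a}\Delta_b\mathbf 1[x_b=t]\Delta_b$. Expanding the squares gives
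$$J_a:=\sum_tF_t^2=\Big(1-\frac1L\Big)\sum_{b\ne a}\Delta_b+2\sum_{\substack{b<c\\ b,c\ne a}}H_{bc}.$$
The function $\Gamma_af$ does not depend on $x_a$. The operator $J_a$ is positive semidefinite and commutes with $\Gamma_a$. Hence
$$\|F\Gamma_af\|^2=\frac1L\langle\Gamma_af,J_a\Gamma_af\rangle\le\frac1L\langle f,J_af\rangle .$$
Since $J_a$ also commutes with $\Lambda$, the same upper bound holds for $\|F\Gamma_a\Lambda f\|^2$.

Now use $J_a\preceq\sum_b\Delta_b+2\sum_{b<c}H_{bc}$, and sum (5) over the components. Cauchy–Schwarz and Lemma 10.1(a) give
$$\Phi_{s+1}\le\Phi_s+4\sqrt{(s+2\Phi_s)/L}.$$
If $\Phi_s\le s\le S$, the increment is at most $4\sqrt{3S/L}\le1$. By induction $\Phi_s\le s$ throughout, and so $\Phi_S\le7S^{3/2}/\sqrt L$.

*Planting.* Write $\psi=\psi_S$. Since $\Gamma_j\psi$ ignores $x_j$,
$$\psi(x')-\psi(x)=(\Delta_i\Delta_j\psi)(x')+(\Gamma_i\Delta_j\psi)(x')-(\Delta_j\psi)(x).$$
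For fixed $i,j$, the string $x'$ is uniform subject to $x_i'=x_j'$. The mean squared norm of the first term is therefore $L\langle\psi,H_{ij}\psi\rangle$. Its average over $i,j$ is at most $L\Phi_S/(nh)$.

The second term ignores coordinate $i$, and the other coordinates of $x'$ are independent and uniform. So the second and third terms each have mean squared norm at most $\|\Delta_j\psi\|^2$. By Lemma 10.1(a), this averages to at most $S/h$. The triangle inequality finishes the proof. ∎

**Theorem 10.3** (Formal version of the lower bound in Theorem 3.1). *Let $n$ be large and even, $\rho\ge3$ and $0<\epsilon\le1/10$. For some $d=O(\log n)$, the following holds. Suppose that on every input with $\|D^{-1}\|\|A\|_F\le\rho$, a data structure meets (N) for each row with probability at least $2/3$. Then $S=\Omega(R)$ or $T=\Omega(\sqrt n)$. The same holds with (E) in place of (N).*

These inputs satisfy $\|P\|_F\le\rho$, so this matches Theorem 8.1.

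*Proof.* We may assume $S\le n$. Let $h=n/2$ and $w=10\epsilon h$. Let $L$ be the least power of two that is at least
$$10^4n^4/R^3=10^4\max\{n,(n\epsilon/\rho)^2\}.$$
Given $x\in[L]^{n+h}$, the queries are $\mathbf q_w(x_1),\dots,\mathbf q_w(x_n)$. The first $h$ keys are $\mathbf k(x_{n+1}),\dots,\mathbf k(x_{n+h})$, each with the unit vector $e_1$ as its value. All other keys and values are zero.

*An answer detects a match.* Let $c_i$ count the keys with label $x_i$. For some $\eta_i\in[0,n^{-3}]$,
$$D_i=h\big(1+10\epsilon(c_i+\eta_i)\big),\qquad o_i=(1-h/D_i)e_1.$$
Under (N), $\widetilde D_i/h$ is below $1+2\epsilon$ if $c_i=0$, and at least $1+8\epsilon$ otherwise. The first coordinate of $o_i$ is at most $\epsilon$ if $c_i=0$, and at least $5\epsilon$ otherwise. So either guarantee decides whether row $i$ has a match.

*The promise.* With $c=\sum_ic_i$,
$$\|D^{-1}\|^2\|A\|_F^2\le\frac{nh+w^2c+1}{h^2}\le3+100\epsilon^2c .$$
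Draw $x,x',i,j$ as in Lemma 10.2. In both strings, each query–key pair other than the planted one matches with probability $1/L$. Hence each string satisfies $c\le1+100nh/L$ with probability at least $0.99$. In that case the bound above is at most $4+\rho^2/2\le\rho^2$.

*Indistinguishability.* Under $x'$, row $i$ always has a match. Under $x$, it has one with probability at most $h/L<0.01$. The probabilities of reporting a match thus differ by at least $1/3-0.03>0.3$.

First replace the preprocessed state $\psi_S(x')$ by $\psi_S(x)$, using Lemma 10.2. For fixed $x$ and $i$, this state does not depend on $j$. Lemma 10.1(b) then lets us replace the input $x'$ by $x$ while the row is answered. Substituting $L\le2\cdot10^4n^4/R^3$ gives
$$0.3\le45(S/R)^{3/4}+2\sqrt{2S/R}+2T/\sqrt h .$$
This proves the theorem. ∎

For $\rho=3$ and $\epsilon=1/10$, the proof uses correctness only on inputs with $c\le5$. On these inputs, zeroing the entries of the non-matching labelled pairs changes $A$ by at most $n^{-2}$ in Frobenius norm. The resulting matrix has rank at most six, as claimed in Section 3.4.

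### 10.2 Frobenius Error

A few wrong rows in the preceding instance cost little in Frobenius norm. We now make them matter by placing all of $V$ on one key, to which a few hidden queries attend.

**Theorem 10.4** (Formal version of the lower bound in Theorem 3.2). *Let $n$ be large and $1\le T\le\sqrt n/20$. For some $d=O(\log n)$, the following holds. Suppose that on every input with $\|D^{-1}\|\|A\|_F\le10^3$, the matrix of answers has Frobenius error at most $10^{-5}\|V\|_F$ with probability at least $1-1/n$. Then*
$$S=\Omega(\min\{n^{2/3},n/T\}).$$

*Proof.* Put $m=\lceil\max\{n^{2/3},100T^2\}\rceil\le n/2$ and $b=\lfloor n/(2m)\rfloor$. Let $L\in[100m,200m)$ be a power of two. Choose independent uniform labels $\tau\in[L]^n$ and $g\in[L]^m$, and a uniform set $B\subseteq[n]$ of size $b$. The input is as follows.

- Query $i$ is $(\mathbf q_{n/b}(\tau_i),\ln(n/\sqrt b))$ if $i\in B$, and zero otherwise.
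- For each $j\in[m]$, there are $b$ copies of the key $(\mathbf k(g_j),0)$.
- One key is $(0,\dots,0,1)$ and has value $e_1$.
- All remaining keys and all other values are zero. Thus $\|V\|_F=1$.

*An answer detects a match.* Let $c_i=\#\{j:g_j=\tau_i\}$ and $\gamma=(n-1-bm+n/\sqrt b)/n\in[1/3,2]$. For $i\in B$,
$$o_i=\frac{e_1}{\sqrt b\,(\gamma+c_i+\eta_i)},\qquad0\le\eta_i\le n^{-3}.$$
We have $1/\gamma-1/(\gamma+1)\ge1/6$. So an answer with error below $1/(20\sqrt b)$ decides whether $c_i=0$.

Let $\bar c=b^{-1}\sum_{i\in B}c_i$, which has mean at most $1/100$. Every $D_i$ is at least $n/3$, and $\|A\|_F^2\le n^2(2+\bar c)$. The promise therefore holds unless $\bar c>10^5$, which has probability at most $10^{-7}$.

A Frobenius error of $10^{-5}$ permits at most $4\cdot10^{-8}b$ wrong decisions in $B$. Hence, for uniform $i\in B$, the decision is wrong with probability at most $10^{-6}$.

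*Planting.* Choose $j\in[m]$ uniformly, and obtain $g'$ from $g$ by replacing $g_j$ with $\tau_i$. The law of $(\tau,g',B,i)$ has density $Lc_i/m$ with respect to the law of $(\tau,g,B,i)$. This density has second moment at most $1+L/m<15^2$. By Cauchy–Schwarz, every function $f\ge0$ satisfies
$$\mathbb Ef(\tau,g',B,i)\le15\big(\mathbb Ef(\tau,g,B,i)^2\big)^{1/2}.\tag{6}$$
Take $f$ to be the probability of a wrong decision. Then a match is reported with probability at least $0.985$ under $g'$. Under $g$, it is reported with probability at most $0.011$. The gap exceeds $0.9$.

*Indistinguishability.* Write $\psi(B,g)$ for the preprocessed state, and let $B^-=B\setminus\{i\}$. We pass from $\psi(B,g)$ to $\psi(B,g')$ in three steps.

First compare the runs on $(B,g)$ and $(B^-,g)$. Let $\Pi_i$ project onto querying row $i$ of $Q$. One query changes the inner product of their states $\psi,\psi^-$ by at most $2\|\Pi_i\psi\|\|\Pi_i\psi^-\|$. Given $B$, the index $i$ is uniform among $b$ choices. Given $B^-$, it is uniform among $n-b+1$ choices. By Cauchy–Schwarz, the expected change is at most $2/\sqrt{b(n-b+1)}$. Thus
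$$\mathbb E\|\psi(B,g)-\psi(B^-,g)\|^2\le\delta^2:=\frac{4S}{\sqrt{b(n-b+1)}}.$$

Second, the input $(B^-,g)$ does not depend on $\tau_i$. For this input, passing to $g'$ just resamples coordinate $j$. Lemma 10.1(a) gives
$$\mathbb E\|\psi(B^-,g)-\psi(B^-,g')\|^2\le2S/m .$$

Third, (6) and the first step give $\mathbb E\|\psi(B^-,g')-\psi(B,g')\|\le15\delta$.

Finally, apply Lemma 10.1(b) to the answering algorithm, started from $\psi(B,g)$. Altogether,
$$0.9\le16\delta+\sqrt{2S/m}+2T/\sqrt m .$$
The last term is at most $0.2$. Both $m$ and $\sqrt{b(n-b+1)}$ are $\Omega(n/\sqrt m)$. Hence $S=\Omega(n/\sqrt m)=\Omega(\min\{n^{2/3},n/T\})$. ∎

**Remark 10.5.** Classical algorithms need $S+T=\Omega(n)$ in both settings. Use the instance of Theorem 10.3, or that of Theorem 10.4 with $m=\lfloor n/2\rfloor$ and $b=1$. In each case, planting changes a single key chosen uniformly among $\lfloor n/2\rfloor$. On the unplanted input, a classical algorithm reads that key with probability $O((S+T)/n)$.
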